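# Near-Optimal Memory–Read Tradeoffs for Representative Subset Selection over Sliding Windows

Claude

*Autonomous unpublished manuscript*

***Abstract*—The KnapWindow framework of Wang, Li, and Tan maximizes a monotone submodular function under a $d$-knapsack constraint over a sliding window of size $W$. It retains the ratio $\frac{1-\varepsilon}{1+d}$ of its append-only subroutine by processing old elements a second time. We determine how far its memory can be reduced. Let $k$ bound the size of a solution, and let $\Phi$ bound the ratio between positive singleton utilities in a window. For every fixed number $h\ge2$ of reads per element, the optimal memory is $k+\min\{W,k\log\Phi\}^{1/h}$, up to the word size and a logarithmic factor. The upper bound is deterministic and has the ratio of KnapWindow. The lower bound holds for every constant ratio, for additive utilities, and for adaptive randomized algorithms with a small constant failure probability. If the reads follow a fixed schedule and $\Phi$ is unbounded, the optimal memory becomes $k(W/k)^{1/h}$, up to the same factors. In that setting KnapWindow is nearly optimal for two reads, whereas adaptive reads reduce its memory from about $\sqrt{kW}$ to about $k+\sqrt W$.**

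***Index Terms*—Submodular maximization; sliding window; knapsack constraint; time–space tradeoff; lower bound**

## I. Introduction

Representative subset selection (RSS) summarizes a stream by a few of its recent elements. Wang, Li, and Tan [1] model it as submodular maximization under a $d$-knapsack constraint (SMDK) over a sliding window. Their KnapWindow framework starts an append-only algorithm, KnapStream, every $L$ steps. To answer a query, it feeds the oldest active elements to the oldest surviving instance.

The buffer bound in [1, Theorem 4] counts only the elements held by the instances. The oldest active elements must therefore be kept as well, or be read again from a log. Re-reading each block of $L$ elements once, into a buffer, gives memory $\tilde O(kW/L+L)$, which is $\tilde O(\sqrt{kW})$ at best. Here $k$ bounds the solution size and $\tilde O$ hides logarithmic factors. Existing work does not tell us whether this can be improved, for two reasons.

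First, the known algorithms do not address this tradeoff. Those that read each element once in small memory [2]–[4] lose part of the append-only ratio and depend on the spread $\Phi$ of the utilities. For a cardinality constraint, Epasto et al. [3] obtain $1/3-\varepsilon$ with memory $O(k\log^2(k\Phi)/\varepsilon^2)$, and $1/2-\varepsilon$ at a higher cost. The reduction of Peng and Rubinstein [5] preserves the ratio with logarithmic overhead in time, but stores the window. The recent optimal ratio for one knapsack [6] concerns append-only streams.

Second, the known lower bounds do not cover adaptive re-reading, even for selecting a single element. The sliding-window maximum needs linear memory with one read [7]. Rohatgi [8] computes it in two passes with $\tilde O(\sqrt n)$ memory on a stream of length $n$. He proves a nearly matching bound for a constant number of sequential passes, in the worst case over window sizes. Small-memory algorithms with random access are known for this and related problems [9]–[11], and [11] gives a lower bound for pointer machines. We know of no previous lower bound that gives the memory needed by unrestricted sliding-window algorithms with $h\ge2$ reads per element.

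**Our Contribution.** We prove the following bounds for fixed $h\ge2$, $d$, and accuracy, when $k\ge 2$ and $W/k$ exceeds a constant.

| Re-reads | Upper bound (words) | Lower bound (bits) |
|---|---|---|
| Adaptive, no spread bound | $O(k\log k+W^{1/h})$ | $\Omega(k+W^{1/h})$ |
| Adaptive, known spread bound $\Phi$ | $O(k\log k+\min\{W,k\log\Phi\}^{1/h})$ | $\Omega(k+\min\{W,k\log_k\Phi\}^{1/h})$ |
| Fixed schedule, no spread bound | $O(k(W/k)^{1/h}\log k)$ | $\Omega(k(W/k)^{1/h})$ |

The upper bounds are deterministic, have the ratio of KnapWindow, and read every element at most $h$ times. The lower bounds hold for every constant ratio $\rho>0$, so a better append-only subroutine cannot avoid them. They allow $h$ reads per element on average and failure probability $\rho/(200h)$ per step.

We also show that, for unbounded spread and $k\le W^{1-\Omega(1)}$, polylogarithmic memory forces $\Omega(\log W/\log\log W)$ reads per element. For $k=1$, this is a time–space lower bound for the sliding-window maximum itself.

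Our algorithm uses the threshold rule of [1], which builds on [12], and the backward-then-forward scan of [3]. Its recursive directories follow multilevel checkpointing and compressed stacks [10], [13]. The new step is to keep solutions out of the recursion, which makes $k$ an additive term. The lower bounds charge reads to disjoint time intervals along a tree, in the spirit of [14], and use a union bound over memory states, as in [15].

## II. Problem Formulation

**SMDK over Sliding Windows.** Element $v_t$ arrives at step $t$. The active window is $A_t=\{v_{t'},\dots,v_t\}$, where $t'=\max(1,t-W+1)$. The utility $f$ is monotone and submodular with $f(\emptyset)=0$. We write $w(v)=f(\{v\})$ and $\Delta_f(v|S)=f(S\cup\{v\})-f(S)$.

Each element has costs $c_1(v),\dots,c_d(v)\in[\gamma,\delta]$, where $0<\gamma\le\delta<1$, and we put $\delta(v)=\max_j c_j(v)$. A set is *feasible* if its total cost is at most 1 in every knapsack. It then has at most $k=\lfloor1/\gamma\rfloor$ elements, and we assume that $k$ is known. Let $\mathrm{OPT}_t$ be the largest utility of a feasible subset of $A_t$.

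A stream has *spread* at most $\Phi$ if any two positive values $w(v)$ in a common window differ by a factor of at most $\Phi$. We assume $\Phi\ge2$, and logarithms are binary unless a base is shown.

**Re-Readable Windows.** The active elements reside in a read-only log. At step $t$, an algorithm receives the record of $v_t$, which counts as its first read. It may then re-read active records by timestamp. Finally, it reports the timestamps of a set $S_t$. Utilities are computed from records, so an element can be examined only by reading it.

**Definition 1.** *An algorithm is $(\rho,\beta)$-correct if, on every stream and at every step, $S_t$ is a feasible subset of $A_t$ with $f(S_t)\ge\rho\,\mathrm{OPT}_t$ with probability at least $1-\beta$. It has re-read rate $r$ if it makes at most $rT$ re-reads in expectation on every stream of length $T$. It has a fixed schedule if the timestamps re-read at each step depend on neither the stream contents nor its random choices.*

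Thus $h$ reads per element give re-read rate $h-1$. Our upper bounds count *words*, each holding one record or one number. Our lower bounds count only the *bits* carried from one step to the next. The clock, a random string, and all computation within a step are free.

## III. The KnapReplay Framework

**Overview.** KnapReplay cuts the stream into *frames* of $W$ positions. For $t\ge W$, the *old frame* is the one containing $t'$, and it has arrived completely. The elements after it form the *new part*. For $t<W$, all elements belong to the new part.

The old frame is divided into epochs according to the largest utility still to come in it. Only two epochs matter at any time. A directory, which stores no candidate solutions, locates each epoch when it is needed.

Fix $\lambda\in(0,1/2]$ and a number $K\ge K_0:=k(1+d)/\lambda$. The *class* of $v$ is $\lfloor\log_K w(v)\rfloor$, or $-\infty$ if $w(v)=0$. For a position $i$ of the old frame, let $\sigma(i)$ be the largest class at positions $i$ or later in that frame. For $t<W$, put $\sigma(t')=-\infty$.

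The *epochs* are the nonempty sets $E_e=\{i:\sigma(i)=e\}$ with $e$ finite. They are intervals, they appear in decreasing order of $e$, and the last element of $E_e$ has class $e$.

**The Candidates.** A *guess* $\phi$ is an integer power of $1+\lambda$. Every candidate solution belongs to one guess. To *offer* $v$ to a candidate $S$ means to add $v$ if $S\cup\{v\}$ is feasible and

$$\Delta_f(v|S)\ge\frac{\delta(v)\,\phi}{1+d}.\tag{1}$$

There are two kinds of candidates. The *forward candidates* $T_\phi$ process the new part. They are stored for $\phi\in[m/2,Km]$, where $m$ is the largest singleton utility in the new part, or 0 if that part is empty. An unstored $T_\phi$ is treated as empty. The *checkpoints* are created when an epoch is opened, and each carries a position as its label. Algorithms 1 and 2 give the details.

**Algorithm 1** KnapReplay, step $t$

1. Add $v_t$ to the directory of its frame.
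2. If $W$ divides $t$, discard all candidates and set $m=0$.
3. Otherwise, update $m$ and the range of stored $T_\phi$, creating new ones empty. Offer $v_t$ to every stored candidate.
4. Discard the checkpoints of epochs that have expired completely.
5. While the old frame has an unopened epoch and the first one, $E_e$, satisfies $e\ge\sigma(t')-1$, call Open$(e)$.
6. Return the best set among the forward candidates and the checkpoints with label at least $t'$.

**Algorithm 2** Open$(e)$

1. For each guess $\phi\in[K^e/2,K^{e+2})$, let $U_\phi$ be a copy of $T_\phi$. Save a copy of $U_\phi$ as a checkpoint of $E_e$ with label $1+\max E_e$.
2. For $i=\max E_e$ down to $\min E_e$:
   - Offer $v_i$ to every checkpoint of $E_{e+1}$, if there are any.
   - For each guess $\phi$ whose latest checkpoint $C$ in $E_e$ has $f(C)<\frac{\phi}{1+d}$, offer $v_i$ to $U_\phi$. If now $f(U_\phi)>f(C)+\frac{\lambda\phi}{1+d}$, save a copy of $U_\phi$ as a checkpoint with label $i$.

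An epoch is opened no later than the step at which its first element is the oldest active one. Hence unopened epochs are entirely active.

**Theorem 1.** *At every step, KnapReplay returns a feasible set $S_t\subseteq A_t$ with $f(S_t)\ge\frac{1-\varepsilon}{1+d}\mathrm{OPT}_t$, where $\varepsilon=\delta+2\lambda$.*

*Proof.* All candidates are feasible. A checkpoint contains no element older than its label, so $S_t\subseteq A_t$.

Write $\mathrm{OPT}=\mathrm{OPT}_t$, assume it is positive, and take the guess $\phi\in(\mathrm{OPT}/(1+\lambda),\mathrm{OPT}]$. Call $v$ *heavy* if $w(v)\ge\mathrm{OPT}/K$. The elements of a feasible set that are not heavy have total singleton utility at most $\lambda\,\mathrm{OPT}/(1+d)$.

The new part is active, so $m/2\le\mathrm{OPT}/2\le\phi$ has held since it began. Thus $T_\phi$ has not been dropped during this period. Any element that arrived while $\phi>Km$ is not heavy. Therefore every heavy element of the new part was offered to $T_\phi$ on arrival.

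We show that either some eligible candidate has utility at least $\phi/(1+d)$, which suffices, or there are an eligible candidate $S$ and a set $Z\supseteq S$ such that:

- (a) $f(Z)\le f(S)+\lambda\phi/(1+d)$;
- (b) every heavy active element was offered, under guess $\phi$, to a set contained in $Z$, and lies in $Z$ if it was accepted there.

Let $e=\sigma(t')$. If $e=-\infty$ or $\phi\ge K^{e+2}$, no active element of the old frame is heavy. We then take $S=Z=T_\phi$.

Otherwise, the last element of $E_e$ is active, so $\mathrm{OPT}\ge K^e$ and $\phi\in[K^e/2,K^{e+2})$. Among the checkpoints of $E_e$ for $\phi$, take the one with the smallest label $x\ge t'$. Let $U_0$ be its contents when saved and $S\supseteq U_0$ its current contents. If $f(U_0)\ge\phi/(1+d)$, we are done.

If not, the backward scan processed all positions in $[t',x)$ without saving another checkpoint for $\phi$. Let $U_1\supseteq U_0$ be the set $U_\phi$ just after position $t'$ was processed, and put $Z=S\cup U_1$. Property (a) follows from

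$$f(Z)-f(S)\le f(U_1)-f(U_0)\le\frac{\lambda\phi}{1+d}.$$

For (b), the active elements of $E_e$ were offered to subsets of $U_1$. So were the heavy elements of the new part that arrived before $E_e$ was opened. Later arrivals were offered to subsets of $S$. So were the elements of $E_{e-1}$, since Line 5 has opened that epoch if it exists. All remaining active elements of the old frame have $w(v)<K^{e-1}\le\mathrm{OPT}/K$ and are not heavy.

It remains to bound $f(Z)$. Suppose that one of the offers in (b) was refused by a set $Y\subseteq Z$ for infeasibility. Then $c_j(Y)>1-\delta$ for some $j$. Summing (1) over the elements of $Y$ gives

$$f(Z)\ge f(Y)\ge\frac{(1-\delta)\phi}{1+d}\ge\frac{1-\delta-\lambda}{1+d}\mathrm{OPT}.$$

Otherwise, every heavy active $v\notin Z$ has $\Delta_f(v|Z)<\delta(v)\phi/(1+d)$. An optimal set $O$ satisfies $\sum_{v\in O}\delta(v)\le d$, so

$$\mathrm{OPT}\le f(Z)+\frac{d\phi}{1+d}+\frac{\lambda\,\mathrm{OPT}}{1+d}.$$

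This gives $f(Z)\ge\frac{1-\lambda}{1+d}\mathrm{OPT}$. In both cases, (a) completes the proof. ∎

**The Directory.** We now locate the epochs with few reads. Let $M=k\lambda^{-2}\log K_0$.

**Theorem 2.** *For every $h\ge2$, KnapReplay can be implemented with at most $h$ reads of each element, using*

1. *$O(M+hW^{1/h})$ words on arbitrary streams, with $O(h+\lambda^{-2}\log K_0)$ amortized evaluations of $f$ per element; or*
2. *$O(M+(h+\lambda^{-2})(k\log\Phi)^{1/h})$ words, given a bound $\Phi$ on the spread.*

*Proof.* Only the epochs of classes $\sigma(t')$ and $\sigma(t')-1$ hold checkpoints. Each has $O(\lambda^{-1}\log K)$ guesses, and each guess has at most $2+1/\lambda$ checkpoints. Hence there are $O(\lambda^{-2}\log K)$ candidates, occupying $O(k\lambda^{-2}\log K)$ words.

*Part 1.* Take $K=K_0$ and $N=\lceil W^{1/h}\rceil$. Divide each frame into nested blocks of length $N^{h-j}$ at depth $j=0,\dots,h$, truncated at the end of the frame.

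The directory is a list of blocks that partitions the unopened part of the frame. It stores the largest class in each block, and for a depth-$h$ block it stores the element itself. The initial list consists of the depth-1 blocks and is computed as the frame arrives. To *split* a block, re-read it and replace it by its children.

The class $e$ of the next epoch is the largest class in the list. To open this epoch, repeatedly split the last block of class $e$ until that block has depth $h$. It is then the last position of $E_e$, and the blocks up to and including it partition $E_e$. Scan these blocks backward for Algorithm 2, re-reading those of depth less than $h$, and remove them.

An element in a listed block of depth $j$ has been read $j$ times. It is read once more on removal only if $j<h$. So it is read at most $h$ times.

After an opening, let $z$ be the last opened position. The parent of any remaining block contains the last position of some opened epoch, and also a position after $z$. It therefore contains $z$. Hence at most $hN$ blocks remain, and the next opening adds at most $hN$ more. The arriving frame needs at most $N$ further entries.

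Each element is offered to candidates only on arrival and in one backward scan. Every other read needs one evaluation of $f$, which gives the amortized bound.

*Part 2.* Take $N=\lceil(k\log\Phi)^{1/h}\rceil$ and $K=\max\{K_0,2^{N/k}\}$. The candidates occupy $O(M+\lambda^{-2}N)$ words, and $\log_K\Phi\le N^{h-1}$.

For $1\le j\le h-1$, the *depth-$j$ group* of a finite class $e$ is $\lfloor e/N^{h-1-j}\rfloor$. A depth-$j$ block is now a maximal interval on which $\sigma$ stays in one such group. The depth-$(h-1)$ blocks are the epochs.

One scan finds the children of a block. For each of the $N$ subgroups of its group, record the last position holding an element of that subgroup. The children end exactly at the recorded positions that are not followed by a recorded position of a higher subgroup. The same method finds the depth-1 blocks as the frame arrives, since a frame meets only $O(N)$ depth-1 groups.

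In the old frame, split the first listed block whenever its depth is less than $h-1$, and remove it when it is opened. The list has $O(hN)$ entries. Each element is read on arrival, in at most $h-2$ splits, and in at most one backward scan. ∎

The bounds on reads and evaluations are per element. A single step may re-read a large part of the window.

**Fixed Schedules.** For comparison, we apply multilevel checkpointing [13] directly to KnapWindow. By [1, Theorems 1 and 2], KnapStream has ratio $\frac{1-\delta-\lambda}{1+d}$ for any input order and stores $O(k\lambda^{-1}\log(2dk))$ elements.

For $W\ge k$, let $N=\lceil(W/k)^{1/h}\rceil$ and divide each frame into blocks of length $kN^{h-j}$ at depths $j=1,\dots,h-1$. Start an instance at each depth-1 block, feed arrivals to all instances, and drop an instance when its start expires. When the first element of a block $B$ becomes the oldest, proceed as follows, taking larger blocks first.

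- If $B$ has depth less than $h-1$, re-read it backward into a copy of the instance that starts just after $B$. Save a copy at the start of each child.
- If $B$ has depth $h-1$, re-read it into a buffer. Answer queries by feeding the active part of the buffer to a copy of the instance that starts just after $B$.

This fixed schedule uses $h$ reads per element, $O(hN)$ instances, and a buffer of $kN$ elements. For $h=2$, it is the buffered KnapWindow of Section I.

## IV. Lower Bounds

All hard streams have additive utility and all costs equal to $\gamma$. The constraint is therefore $|S|\le k$, for any $d$. We consider a $(\rho,\beta)$-correct algorithm with $s\ge1$ bits of memory, where $0<\rho\le1$. We may assume that it always reports at most $k$ active timestamps.

**Finding Marked Elements.** The first lemma says that a memory state cannot help much in finding many independently hidden elements.

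**Lemma 1.** *Let $P$ be a set of timestamps at most $u$. Give each $i\in P$ a deadline $D_i>u$, with at most $n$ distinct deadlines. Suppose that each $i\in P$ is marked with probability $q$, independently of all other random choices, and that its mark affects only the record $v_i$. Let $R$ count the $i\in P$ re-read during steps $(u,D_i]$. Let $H$ count the marked $i\in P$ reported at step $D_i$. Then, for $0<\theta\le1$,*

$$\mathbb E[H]\le(1+\theta)\,q\,(\mathbb E[R]+kn)+s/\theta.$$

*Proof.* Fix the algorithm's random string and all other randomness except the marks on $P$. For each memory state $a$, simulate the algorithm from step $u+1$ in state $a$. Inspect the mark of $i\in P$ when $i$ is first re-read or when it is reported at step $D_i$, whichever happens first.

Call the inspection *timely* if it occurs by step $D_i$. This is decided before the mark is seen. Let $Q_a$ be the number of timely inspections, and let $F_a$ be the number of those that find a mark. Put

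$$Y_a=\exp\big(\theta F_a-q(e^\theta-1)Q_a\big).$$

Each timely inspection multiplies this quantity by a factor with conditional mean

$$(1+q(e^\theta-1))\,e^{-q(e^\theta-1)}\le1.$$

Other inspections leave it unchanged. Hence $\mathbb E[Y_a]\le1$.

The true state $a^*$ after step $u$ depends on the marks, but $Y_{a^*}\le\sum_aY_a$. So $\mathbb E[Y_{a^*}]\le2^s$, and Jensen's inequality gives

$$\theta\,\mathbb E[F_{a^*}]\le q(e^\theta-1)\,\mathbb E[Q_{a^*}]+s.$$

Finally, $H\le F_{a^*}$, $Q_{a^*}\le R+kn$, and $e^\theta-1\le\theta+\theta^2$. Averaging over the fixed randomness proves the lemma. ∎

**The Hard Streams.** Choose integers $\ell\ge1$ and $N_1,\dots,N_h\ge2$. Put $\ell_j=\ell N_{j+1}\cdots N_h$, and require $\ell_0\le W$. For $0\le j\le h$, divide the timestamps into consecutive *depth-$j$ blocks* of length $\ell_j$. Let $B_j(i)$ be the one containing $i$.

The depth-$h$ blocks are the *leaves*, numbered from left to right. For a block $B$, let $a(B)$ be the number of its first leaf. Let $t(B)=\min B+W-1$ be the step at which its first element is the oldest. All of $B$ is active at that step.

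A position may carry a *$j$-mark* for each $j=1,\dots,h$. Let $y(i)$ be the maximum of $-(h+1)a(B_h(i))$ and the numbers

$$-(h+1)\,a(B_j(i))+h+1-j\tag{2}$$

over all $j$ for which $i$ has a $j$-mark. Set $w(v_i)=\Lambda^{y(i)}$, where $\Lambda=2k/\rho$. A record consists of a timestamp and an exponent, so it has logarithmic length.

A depth-$j$ block is *exposed* if, for each $1\le j'<j$, its depth-$j'$ ancestor contains no $j'$-mark.

**Lemma 2.** *Let $B$ be an exposed block of depth $j\ge1$ with $X$ positions carrying a $j$-mark. Every $\rho$-approximate solution at step $t(B)$ contains at least $\lceil\frac\rho2\min(X,k)\rceil$ of these positions.*

*Proof.* Assume $X\ge1$, and put $y_B=-(h+1)a(B)+h+1-j$. For an active position $i$, the unmarked term $-(h+1)a(B_h(i))$ is less than $y_B$.

Suppose that $i$ has a $j'$-mark, and let $B'=B_{j'}(i)$. Since $B$ is exposed, $B'$ is not a proper ancestor of $B$. If $B'$ is a proper descendant, then $a(B')\ge a(B)$ and $j'>j$. If $B'$ lies after $B$, then $a(B')\ge a(B)+1$. In both cases the term (2) is less than $y_B$. The only remaining case is $B'=B$.

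Thus the $j$-marked positions of $B$ have weight $\Lambda^{y_B}$, and all other active positions have weight at most $\Lambda^{y_B-1}$. A $\rho$-approximate solution with $H$ of the former satisfies $H+k/\Lambda\ge\rho\min(X,k)$. Since $k/\Lambda=\rho/2$, the claim follows. ∎

**Charging the Re-Reads.** Give each position a $j$-mark with probability $p_j/\ell_j$, independently over all positions and all $j$. Let $X_j\sim\mathrm{Bin}(\ell_j,p_j/\ell_j)$. A depth-$j$ block $B$ is exposed with probability at least $1-\sum_{j'<j}p_{j'}$, independently of its $j$-marks. By Lemma 2, the expected number of its $j$-marked positions reported at step $t(B)$ is at least

$$\mu_j=(1-\beta)\Big(1-\sum_{j'<j}p_{j'}\Big)\,\mathbb E\Big\lceil\tfrac\rho2\min(X_j,k)\Big\rceil.$$

For a position $i$, define the time intervals

$$I_j(i)=\big(t(B_{j-1}(i)),\ t(B_j(i))\big],\qquad j=1,\dots,h.$$

These intervals are disjoint, so each re-read of $i$ is charged to at most one depth.

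Fix a depth-$(j-1)$ block $C$. Apply Lemma 1 to the $j$-marks, with $u=t(C)$, with $P$ the union of all children of $C$ except the first, and with $D_i=t(B_j(i))$. For any $\theta_j\in(0,1]$,

$$(N_j-1)\mu_j\le(1+\theta_j)\frac{p_j}{\ell_j}\big(\mathbb E[R]+kN_j\big)+\frac{s}{\theta_j}.$$

Since $|C|=N_j\ell_j$, the expected fraction of positions $i\in C$ re-read during $I_j(i)$ is at least

$$r_j=\frac{(1-1/N_j)\,\mu_j}{(1+\theta_j)\,p_j}-\frac k\ell-\frac{s}{\theta_jp_jN_j}.\tag{3}$$

Sum over all depths and over the first $n$ depth-0 blocks, in a stream of length $n\ell_0+W$. Letting $n$ grow shows that the re-read rate satisfies

$$r\ge r_1+\dots+r_h.\tag{4}$$

Let $0<\eta\le1/10$ and $\ell\ge k/\eta$. Call depth $j$ *sparse* if $p_j=\eta/h$, $\theta_j=\eta$, and $N_j=\lceil hs/\eta^3\rceil$. Suppose that depths $1,\dots,j$ are sparse. Since $\Pr[X_j\ge1]\ge1-e^{-p_j}\ge p_j(1-p_j)$, we have $\mu_j/p_j\ge(1-\beta)(1-\eta)$. The first term of (3) is then at least $1-\beta-3\eta$, and each subtracted term is at most $\eta$. Hence

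$$r_j\ge1-\beta-5\eta.\tag{5}$$

We also use that a binomial variable $X$ with mean $k$ satisfies

$$\mathbb E\min(X,k)=k-\tfrac12\mathbb E|X-k|\ge k-\tfrac12\sqrt k\ge k/2.\tag{6}$$

**Adaptive Algorithms.** The main lower bound uses $h-1$ sparse depths, which consume almost all permitted re-reads. The last depth hides about $k$ elements in every leaf.

**Theorem 3.** *Fix an integer $h\ge1$ and $\rho\in(0,1]$, and put $\eta=\rho/(200h)$. Let $k\ge2$ and $W\ge k/\eta$. An algorithm that is $(\rho,\eta)$-correct and has re-read rate $h-1$ on additive streams of spread at most $\Phi$ uses*

$$s=\Omega\big(k+\min\{W,k\log_k\Phi\}^{1/h}\big)$$

*bits. The implied constant depends only on $h$ and $\rho$.*

*Proof.* We first show that $s\ge\rho k/5$. Give each element weight 1 with probability $q=k/W$, and weight 0 otherwise. In a long stream, some step $t\ge W$ makes at most $h$ re-reads in expectation. By (6), $\mathbb E f(S_t)\ge2\rho k/5$, and $v_t$ contributes at most $q$ to this expectation.

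Apply Lemma 1 to the other active positions, with $u=t-1$, all deadlines equal to $t$, and $\theta=1$. It gives

$$s\ge\frac{2\rho k}{5}-\frac kW(2h+2k+1)\ge\frac{\rho k}{5}.$$

Next, make depths $1,\dots,h-1$ sparse. At depth $h$, take $p_h=k$, $\theta_h=1$, and $N_h=1+\lceil s/(\eta k)\rceil$. Since $s\ge\rho k/5$, the number of leaves in a depth-0 block is

$$D=N_1\cdots N_h=O(s^h/k).$$

Put $\ell=\lfloor W/D\rfloor$, and suppose that

$$\ell\ge k/\eta\qquad\text{and}\qquad\Lambda^{3(h+1)D}\le\Phi.\tag{7}$$

Then $W/2<\ell_0\le W$, so a window meets at most three depth-0 blocks. The exponents in it differ by at most $3(h+1)D$. Every stream in the construction therefore has spread at most $\Phi$.

By (6), $\mu_h\ge(1-\eta)^2\rho k/4\ge\rho k/5$. Thus (3) gives $r_h\ge\rho/20-2\eta$. By (4) and (5),

$$r\ge(h-1)(1-6\eta)+\frac\rho{20}-2\eta\ge h-1+\frac\rho{20}-6h\eta>h-1.$$

This contradicts the assumed rate, so one condition in (7) fails. Since $\log\Lambda=O(\log k)$, we obtain $D=\Omega(\min\{W/k,\log_k\Phi\})$. Together with $D=O(s^h/k)$, this proves the theorem. ∎

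Making every depth sparse gives a bound that allows $h$ to grow and does not depend on the ratio.

**Theorem 4.** *Let $h,k\ge1$ be integers, $\rho\in(0,1]$, and $0<\eta\le1/10$. Suppose that an algorithm with $s$ bits is $(\rho,\beta)$-correct on all additive streams. If $\lceil k/\eta\rceil\lceil hs/\eta^3\rceil^h\le W$, its re-read rate is at least $(1-\beta-5\eta)h$.*

*Proof.* Take $\ell=\lceil k/\eta\rceil$, make all $h$ depths sparse, and apply (4) and (5). ∎

Theorem 4 has two consequences for unbounded spread. First, for constant $k$, an error-free algorithm with any constant re-read rate below $h$ needs $\Omega(W^{1/h})$ bits. The optimal exponent therefore changes only at integer rates. For example, 1.99 re-reads per element give the same exponent $1/2$ as one re-read.

Second, let $\beta\le1/3$ and $\log W\le s\le W/(10^4k)$. Taking $\eta=1/10$ and the largest admissible $h$ gives

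$$r\ge h/6=\Omega\!\left(\frac{\log(W/k)}{\log s}\right).$$

Conversely, for $M+\log^2W\le s\le W$, Theorem 2 with $h=\lceil2\log W/\log s\rceil$ uses $O(s)$ words and $O(\log W/\log s)$ reads per element.

**Fixed Schedules.** If the schedule is known in advance, marks can be placed where it does not look.

**Theorem 5.** *Let $h,\rho,\eta,k,W$ be as in Theorem 3. An algorithm with a fixed schedule and re-read rate $h-1$ that is $(\rho,\eta)$-correct on all additive streams uses $\Omega(k(W/k)^{1/h})$ bits.*

*Proof.* Put $b=\lceil k/\eta\rceil$, $\ell=4hb$, and $N_1=\dots=N_h=N=\lfloor(W/\ell)^{1/h}\rfloor$. If $N<4h$, then $W/k=O(1)$ and Theorem 3 suffices. Assume that $N\ge4h$.

Call $i$ *$j$-free* if $B_j(i)$ is not a first child and $i$ is not re-read during $I_j(i)$. Consider the first $T$ positions of a stream of length $T+W$, where $T$ is a large multiple of $\ell_0$. There are $hT$ pairs $(i,j)$. Re-reads exclude at most $(h-1)(T+W)\le(h-\frac34)T$ of them, and first children exclude at most $hT/N\le T/4$. So at least $T/2$ pairs are free.

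Hence, for some $j$, there is a depth-$(j-1)$ block $C$ in which at least a $\frac1{2h}$ fraction of the positions are $j$-free. It has $n\ge N/(4h)$ children that each contain at least $\ell_j/(4h)\ge b$ such positions.

Let $P$ consist of $b$ of these positions from each of the $n$ children. Give each position of $P$ a $j$-mark independently with probability $k/b\le\eta$, and use no other marks. All $n$ children are exposed.

Apply Lemma 1 with $u=t(C)$, $D_i=t(B_j(i))$, and $\theta=1$. Here $R=0$, while Lemma 2 and (6) give $\mathbb E[H]\ge n\rho k/5$. Thus $n\rho k/5\le2\eta kn+s$, and

$$s\ge\frac{\rho kN}{24h}=\Omega\big(k(W/k)^{1/h}\big).\qquad∎$$

## V. Conclusion

We determined, up to logarithmic factors and the word size, the memory needed to attain the ratio of KnapWindow with any fixed number $h\ge2$ of reads per element. For unbounded spread, its $\sqrt{kW}$ memory is nearly optimal among fixed two-read schedules. Adaptive reads reduce this to about $k+\sqrt W$, and $h$ reads reduce it to about $k+W^{1/h}$. No constant-ratio algorithm with sufficiently small failure probability can do substantially better. The polynomial dependence on $W$ requires a very large spread: for spread at most $\Phi$, two reads and $O(k\log k+\sqrt{k\log\Phi})$ words suffice.
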